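# The price of choosing the shape of the kernel in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a density estimator can approach the mean integrated squared error (MISE) of the best kernel estimator when the shape of the kernel is arbitrary. The densities considered have an integrable characteristic function, and are essentially confined to frequencies below $n^3$ and to an interval of length $2(\log n)^3$. For the class of all probability kernels, the minimax relative excess MISE is $n^{-1/10}$ up to logarithmic factors. For kernels of $L_1$-norm at most $L\ge2$, an oracle inequality with leading constant $1+\varepsilon$ needs a remainder of order at least $L^2(\varepsilon^{-2}+\varepsilon^{-1}\log\log n)(\log n)/n$, provided that $\varepsilon$ is small and $L/\varepsilon\le n^{1/8}$. One estimator attains this bound up to a logarithmic factor, and up to a constant when $\varepsilon$ is fixed.

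*Keywords:* adaptive density estimation; kernel oracle; minimax regret; oracle inequalities; Riesz products

## 1. Introduction

Rigollet (2006) showed that a blockwise Stein rule, applied to the empirical characteristic function, mimics the best kernel estimator among those whose kernel has a monotone Fourier transform. This paper determines what remains of such a guarantee when the shape of the kernel is left free.

Let $X_1,\dots,X_n$ be independent with density $p\in L_2(\mathbb R)$. Write $\mathcal F[f](\omega)=\int e^{i\omega x}f(x)\,dx$ and $\varphi=\mathcal F[p]$. The MISE of an estimator $\hat p$ is $R_n(\hat p,p)=\mathbb E_p\|\hat p-p\|^2$, where $\|\cdot\|$ is the $L_2$-norm. The kernel estimator $n^{-1}\sum_iK(x-X_i)$, in which the bandwidth is absorbed into $K$, has MISE
$$R_n(K,p)=\frac1{2\pi}\int\Big(|1-\mathcal F[K]|^2|\varphi|^2+\frac1n|\mathcal F[K]|^2(1-|\varphi|^2)\Big).\tag{1.1}$$
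For a class $\mathcal K$ of kernels put $R_n(\mathcal K,p)=\inf_{K\in\mathcal K}R_n(K,p)$. We study oracle inequalities of the form
$$R_n(\hat p,p)\le(1+\varepsilon)R_n(\mathcal K,p)+\tau.\tag{1.2}$$

Let $\mathcal K_0$ consist of the kernels whose Fourier transform is even, $[0,1]$-valued and non-increasing on $\mathbb R_+$. If $\int|\varphi|\le G$ and $\varepsilon$ is fixed or decreases slowly, Theorem 4.1 of Rigollet (2006) gives (1.2) for $\mathcal K_0$ with $\tau=O(\varepsilon^{-2}(\log n)^5/n)$. Monotonicity is a real restriction: the transforms of the triangular, biweight and Epanechnikov kernels all oscillate. We consider instead
$$\mathcal K_L=\Big\{K\in L_2:\int|K|\le L\Big\},\qquad \mathcal K_+=\Big\{K\in L_2:K\ge0,\ \int K=1\Big\}.$$
Both classes are invariant under changes of bandwidth.

For the bandwidths of a single kernel, asymptotic optimality goes back to Stone (1984). For smooth densities and a second-order kernel, cross-validation has a relative excess loss of order $n^{-1/5}$ (Hall and Marron 1987). The monotone oracle was treated in the Gaussian sequence model by Cavalier and Tsybakov (2001). In density estimation, Dalelane (2005) attained it by cross-validation, and Efromovich (2008) obtained blockwise inequalities without integrability of $\varphi$. Lerasle *et al.* (2016) allow kernels of any shape, but from a finite list. In signal denoising, Juditsky and Nemirovski (2009) and Ostrovsky *et al.* (2016) mimic an unknown filter of small $\ell_2$-norm at a multiplicative price that grows with the sample size. We know of no published lower bound on $\tau$ for $\mathcal K_L$ or $\mathcal K_+$.

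Our results hold over the densities (2.1). Section 2 bounds the optimal remainder for $\mathcal K_L$ from both sides when $L\ge2$, $\varepsilon$ is small and $L/\varepsilon\le n^{1/8}$. The factor $\varepsilon^{-2}$ in Rigollet's inequality remains attainable, up to a logarithm, and for this class no estimator can improve it. For fixed $\varepsilon$ the optimal remainder has exact order $L^2\log n\log\log n/n$. Section 3 deduces that the regret obeys a two-thirds power law. Section 4 shows that for $\mathcal K_+$ and $\tau=0$, the smallest possible $\varepsilon$ is $n^{-1/10}$ up to logarithmic factors.

The lower bounds come from densities with many weak spectral blocks at unknown positions. The data cannot locate any of these blocks, but one kernel built from a Riesz product recovers a fraction of all of them. Proofs of the auxiliary results are in Section 6.

## 2. Oracle inequalities for kernels of bounded $L_1$-norm

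### 2.1. The optimal remainder

For $G,T\ge1$, let $\mathcal P_n(G,T)$ be the set of densities such that
$$\int|\varphi|\le G,\qquad\int_{|\omega|>n^3}|\varphi|^2\le\frac1n,\qquad\int_{|x|>T}p\le\frac1{n^2}.\tag{2.1}$$
Put $\mathcal P_n=\mathcal P_n(G,(\log n)^3)$. A density with Sobolev smoothness $\beta>1/2$ and exponential tails lies in $\mathcal P_n$ for some $G$ and all large $n$. Define
$$\tau_n(\varepsilon,L)=\inf_{\hat p}\sup_{p\in\mathcal P_n}\big\{R_n(\hat p,p)-(1+\varepsilon)R_n(\mathcal K_L,p)\big\},$$
where the infimum is over all estimators.

Throughout, $n\ge n_0$. The positive constants $c,C,n_0$ are absolute in lower bounds and depend only on $G$ in upper bounds.

**Theorem 2.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for $L\ge2$, $0<\varepsilon\le\varepsilon_0$ and $L/\varepsilon\le n^{1/8}$,*
$$\tau_n(\varepsilon,L)\ge c\,\frac{L^2\log n}{n}\Big(\frac1{\varepsilon^2}+\frac{\log\log n}{\varepsilon}\Big).$$

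**Theorem 2.2.** *Let $1\le T\le n^3$. There is an estimator $\hat p$, depending only on $n,G,T$, such that for all $p\in\mathcal P_n(G,T)$, $L\ge1$ and $0<\varepsilon\le1$ with $L/\varepsilon\le n^{1/8}$,*
$$R_n(\hat p,p)\le(1+\varepsilon)R_n(\mathcal K_L,p)+C\,\frac{L^2\log n}{\varepsilon^2n}\log\frac{T\log n}{\varepsilon}.$$

For $T=(\log n)^3$ the two bounds differ by a factor of at most $C\log(\varepsilon^{-1}\log n)$. For fixed $\varepsilon$ they match.

**Corollary 2.1.** *For fixed $G\ge1$ and $\varepsilon\le\varepsilon_0$, uniformly in $2\le L\le\varepsilon n^{1/8}$,*
$$\tau_n(\varepsilon,L)\asymp\frac{L^2\log n\,\log\log n}{n}.$$

### 2.2. Densities with hidden blocks

Write $\operatorname{sinc}x=\sin x/x$, and let $p_0$ be the density proportional to $\prod_{j\ge1}\operatorname{sinc}^2(x/(16j^2))$. The product is the characteristic function of a variable bounded by $\sum_j1/(8j^2)<1/4$, so $\mathcal F[p_0]$ vanishes outside $[-1/4,1/4]$. Each factor with $32j^2\le|x|$ is at most $1/4$, so $p_0(x)\le Ce^{-c\sqrt{|x|}}$.

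Fix positive integers $d,m,M$ and a number $z>0$ such that
$$dm\sqrt{z/n}\le1/2.\tag{2.2}$$
Put $h=4m$. For $1\le i\le d$ draw $l_i$ uniformly from $\{iM,\dots,(i+1)M-1\}$, and draw uniform signs $s_{ij}$, all independently. Our prior is the law of
$$p=p_0+\sum_{i=1}^dg_i,\qquad g_i(x)=\sqrt{z/n}\;p_0(x)\sum_{j=0}^{m-1}s_{ij}\cos\big((hl_i+j)x\big).\tag{2.3}$$
The functions $p_0(x)\cos kx$, $k=0,1,\dots$, have disjoint spectra, and they integrate to zero for $k\ge1$. Hence $p$ is a density, $p_0/2\le p\le3p_0/2$, $\int|\varphi|\le1$, and
$$\|g_i\|^2=\mathcal E:=\|p_0\|^2\,\frac{mz}{2n}.$$
If $h(d+1)M\le n^3$, then $p\in\mathcal P_n$.

**Lemma 2.1.** *Under the prior (2.3), the Bayes risk of every estimator is at least $d\mathcal E(1-\sqrt{\chi/M})$, where $\chi=e^{mz}$. If $z\le1/2$, one may take $\chi=e^{mz^2}$.*

For a $2\pi$-periodic function $V$, let $\langle V\rangle$ denote its mean, and put $V_l=\langle V\cos(l\,\cdot)\rangle$. We use a Riesz product restricted to half of the circle:
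$$\Pi(x)=2\cdot\mathbf 1\{\pi/4\le|x|\le3\pi/4\}\prod_{i=1}^d(1+a\cos l_ix),\qquad|x|\le\pi.$$
The restriction removes the peak at the origin. It allows $d$ to be a power of $n$, which is too large for the $l_i$ to be lacunary.

**Lemma 2.2.** *Let $0<a\le1$, $w\ge1$ and $d=\lceil w/a^2\rceil$. If $d^2(d+e^w)/\sqrt M$ is smaller than a suitable absolute constant, then with probability at least $1/2$,*
$$\langle\Pi\rangle\le2,\qquad\langle\Pi^2\rangle\le Ce^w,\qquad a/4\le\Pi_{l_i}\le a\quad(1\le i\le d).\tag{2.4}$$

*Proof of Theorem 2.1.* Let $f_t(x)=\sin(tx)/(\pi x)$ and $k_0=8\pi f_{3/8}f_{1/8}$. Then $\mathcal F[k_0]$ is the trapezoid equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1/2,1/2]$. For $t<1/2$, Poisson summation gives $2\pi\sum_jf_t(x+2\pi j)^2=t/\pi$. By the Cauchy–Schwarz inequality, $2\pi\sum_j|k_0(x+2\pi j)|\le\sqrt3$.

Consequently, if $V$ is bounded, even and $2\pi$-periodic, the kernel $K(x)=hk_0(hx)V(hx)$ satisfies
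$$\mathcal F[K](\omega)=\sum_{l\in\mathbb Z}V_l\,\mathcal F[k_0](\omega/h-l),\qquad\|K\|^2\le h\langle V^2\rangle,\qquad\int|K|\le\sqrt3\,\langle|V|\rangle.\tag{2.5}$$

Take $\varepsilon_0\le2^{-12}$ and set
$$M=n^2,\qquad b=L/64,\qquad a=128\varepsilon/b\le1,\qquad d=\lceil w/a^2\rceil.$$
The parameters $w,m,z$ are chosen below. Put $V=1+b(\Pi-\langle\Pi\rangle)$ on the event (2.4), and $V=1$ otherwise. Then $K$ is even, $\int K=1$, and $\int|K|\le\sqrt3(1+L/16)\le L$.

On the spectrum of $p_0$ we have $\mathcal F[K]=1$. On the spectrum of $g_i$ we have $\big||\omega|/h-l_i\big|\le1/4$. There $\mathcal F[K]=0$ if (2.4) fails, while under (2.4), since $V_{l_i}\in[32\varepsilon,128\varepsilon]$,
$$8\varepsilon\le\mathcal F[K]\le1.\tag{2.6}$$
By (1.1), the prior mean of $R_n(K,p)$ is therefore at most
$$(1-4\varepsilon)d\mathcal E+Cmb^2e^w/n.\tag{2.7}$$

Put
$$\gamma=\varepsilon d\mathcal E\asymp\frac{wb^2mz}{\varepsilon n}.$$
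The last term of (2.7) is at most $\gamma/2$ provided that
$$wz\ge C_1\varepsilon e^w,\tag{2.8}$$
where $C_1$ is an absolute constant. If also $\chi\le n$, Lemma 2.1 shows that for every $\hat p$, the prior mean of $R_n(\hat p,p)-(1+\varepsilon)R_n(K,p)$ is at least
$$d\mathcal E\big\{1-n^{-1/2}-(1+\varepsilon)(1-3\varepsilon)\big\}\ge\gamma.\tag{2.9}$$

We make two choices of the parameters.

*Long weak blocks.* Take $w=1$, $z=3C_1\varepsilon$ and $m=\lfloor z^{-2}\log n\rfloor$, with $\varepsilon_0$ so small that $z\le1/2$. Then $\gamma\asymp L^2\log n/(\varepsilon^2n)$. The left side of (2.2) is at most $CL^2\varepsilon^{-7/2}n^{-1/2}\log n\le Cn^{-1/16}\log n$.

*Single frequencies.* Take $m=1$, $z=\log n$ and $w=\frac12\log\log n$. Then $\gamma\asymp L^2\log n\log\log n/(\varepsilon n)$. The left side of (2.2) is at most $Cn^{-1/4}\log n$.

In both cases (2.8) holds and $\chi\le n$. Moreover $d,m\le Cn^{1/4}\log n$, so Lemma 2.2 applies and $h(d+1)M\le n^3$. Thus $\tau_n(\varepsilon,L)$ is at least the larger of the two values of $\gamma$. □

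**Remark 2.1.** Some restriction on high frequencies is necessary. Take $d=m=1$, $z=n/4$, $M\ge4e^n$ and $V=1+2\cos l_1x$. Then $K\in\mathcal K_3$ has MISE $O(1/n)$, while the Bayes risk is bounded away from zero. So under the sole assumption $\int|\varphi|\le1$, no estimator satisfies (1.2) for $\mathcal K_3$ with bounded $\varepsilon$ and $\tau\to0$.

### 2.3. An estimator that nearly attains the bound

Let $p\in\mathcal P_n(G,T)$ and $I=[-T,T]$. Let $p'$ be the conditional density of $X_1$ given $X_1\in I$, and put $\varphi'=\mathcal F[p']$. By (2.1), $p'\le G$ and $\|p-p'\|\le C/n$.

For $\alpha\in[0,\pi/T)$ put $\omega_k=\alpha+\pi k/T$. The functions $e_k(x)=(2T)^{-1/2}e^{-i\omega_kx}\mathbf 1_I(x)$, $k\in\mathbb Z$, form an orthonormal basis of $L_2(I)$. In this basis $p'$ has coefficients $\theta_k=\varphi'(\omega_k)/\sqrt{2T}$. With $\sigma=1/(2Tn)$, define for a real sequence $\lambda$
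$$D_\alpha(\lambda;A)=\sum_{k\in A}\big\{(1-\lambda_k)^2|\theta_k|^2+\sigma\lambda_k^2\big\},\qquad D_\alpha(\lambda)=D_\alpha(\lambda;\mathbb Z).$$
We write $\operatorname{av}$ for the average over $\alpha$.

To $K\in\mathcal K_L$ we associate $\lambda(\omega)=\operatorname{Re}\mathcal F[K](\omega)$ and $\lambda_k=\lambda(\omega_k)$. Since $|\mathcal F[K]|\le L$, formula (1.1) and the triangle inequality give, for $1/n\le\delta\le1$,
$$\operatorname{av}D_\alpha(\lambda)=\frac1{2\pi}\int\Big((1-\lambda)^2|\varphi'|^2+\frac{\lambda^2}n\Big)\le(1+\delta)R_n(K,p)+\frac{CL^2}n.\tag{2.10}$$
Periodizing the product of $e^{i\alpha x}$ and the even part of $K$, and then rescaling, yields a $2\pi$-periodic function $F$ with
$$\lambda_k=\langle Fe^{ik\cdot}\rangle\quad(k\in\mathbb Z),\qquad\langle|F|\rangle\le L.\tag{2.11}$$

Fix an integer $N\in[Tn^3,2Tn^3]$ and put $\mathcal N=\{-N-1,\dots,N\}$. Call a number *dyadic* if it is an integer power of two, and let $\delta_0$ be the smallest dyadic number not below $n^{-1/7}$. A *filter* is a sequence indexed by $\mathcal N$ with values in $[0,1]\cap\delta_0\mathbb Z$. A *code* assigns a filter $\mu^j$ to each binary string $j$ of length $|j|\le n^{3/10}$; unused strings are assigned zero.

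**Proposition 2.1.** *For every code there is an estimator $\hat p$ such that, for all $p\in\mathcal P_n(G,T)$ and $1/n\le\delta\le1$,*
$$R_n(\hat p,p)\le(1+\delta)\operatorname{av}\min_j\Big\{D_\alpha(\mu^j;\mathcal N)+\frac{C|j|}n\Big\}+\frac Cn.$$

It remains to describe good filters with few bits. The next lemma is a signed version of the sparse approximation theorem of Lee (2017), which is related to the lemma of Chang (2002).

**Lemma 2.3.** *Let $\eta\le L$ be dyadic numbers in $[1/n,n]$. Let the real sequence $\lambda$ satisfy (2.11), and put $S=\sum_k\lambda_k^2$. Then a sequence $\lambda'$ with $\max_{\mathcal N}|\lambda'_k-\lambda_k|\le\eta$ can be computed, by a rule depending only on $n$ and $N$, from a string of length at most*
$$C(L/\eta)^2\log n\,\log\big(2+\min(S/L^2,n)\big).$$

For dyadic $\delta\in[\delta_0,1/4]$, define the rounding
$$[x]_\delta=\begin{cases}\min(1,\delta\lceil x/\delta\rceil+\delta),&x\ge1/2,\\ \max(0,\delta\lfloor x/\delta\rfloor-\delta),&x<1/2.\end{cases}$$

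**Lemma 2.4.** *If $|\lambda'_k-\lambda_k|\le\delta$ on $A$, then $D_\alpha([\lambda']_\delta;A)\le(1+12\delta)^2D_\alpha(\lambda;A)$.*

*Proof.* Let $t$ be the point of $[0,1]$ nearest to $\lambda_k$. As in Cline (1988), replacing $\lambda_k$ by $t$ increases neither term of the risk. Put $\mu=[\lambda'_k]_\delta$. If $\lambda'_k\ge1/2$, then $t\ge1/4$ and $t\le\mu\le t+3\delta$. Otherwise $t\le3/4$ and $t-3\delta\le\mu\le t$. In both cases $\mu\le(1+12\delta)t$ and $1-\mu\le(1+12\delta)(1-t)$. □

*Proof of Theorem 2.2.* We use the code that reads $\delta$ and a string from Lemma 2.3, and returns $[\lambda']_\delta$.

Let $K\in\mathcal K_L$. Round $L$ up to a dyadic number, and let $\delta$ be dyadic and within a factor two of $c\varepsilon$. Apply Lemma 2.3 with $\eta=\delta$. The resulting string $j$ has length $O(n^{1/4}\log^2n)$, so it is allowed.

Put $Y=2T\delta^{-3}\log n$. Using $S\le2TnD_\alpha(\lambda)$ and $\log x\le\log Y+x/Y$, we obtain
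$$\frac{|j|}n\le C\,\frac{L^2\log n\,\log Y}{\delta^2n}+C\delta D_\alpha(\lambda).$$
Lemma 2.4, Proposition 2.1 and (2.10) now give
$$R_n(\hat p,p)\le(1+C\delta)R_n(K,p)+C\,\frac{L^2\log n\,\log Y}{\delta^2n}.$$
For $c$ small enough this is the assertion. □

**Remark 2.2.** The same estimator satisfies Theorem 2.2 with $\mathcal K_0$ in place of $\mathcal K_L$ and $L=C\log n$. Indeed, for $K\in\mathcal K_0$ the sequence $\lambda\mathbf 1_{\mathcal N}$ is a mixture, of total weight at most one, of indicators of intervals. It therefore satisfies (2.11) with this $L$, by the usual bound for the Dirichlet kernel.

## 3. Application to minimax regret

With leading constant one, the remainder depends on the size of the oracle risk. Define
$$\rho_n(r,L)=\inf_{\hat p}\ \sup\big\{R_n(\hat p,p)-R_n(\mathcal K_L,p):\ p\in\mathcal P_n,\ R_n(\mathcal K_L,p)\le r/n\big\}.$$

**Theorem 3.1.** *If $L\ge2$ and $L^2(\log n)^2\le r\le n^{3/8}/L$, then*
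$$c\,(Lr)^{2/3}(\log n)^{1/3}\le n\rho_n(r,L)\le C\,(Lr)^{2/3}(\log n\,\log r)^{1/3}.$$
*The upper bound is attained without knowledge of $r$ or $L$.*

*Proof.* For the upper bound, use Theorem 2.2 with $\varepsilon^3=L^2\log n\log r/r$, and note that $\log(T\varepsilon^{-1}\log n)\le C\log r$.

For the lower bound, use the prior with long weak blocks. Every density in its support satisfies
$$R_n(\mathcal K_L,p)\le d\mathcal E+\gamma\le\frac{C_2L^2\log n}{\varepsilon^3n}$$
for an absolute constant $C_2\ge1$. The choice $\varepsilon^3=C_2L^2\log n/r$ meets the conditions of Theorem 2.1, and (2.9) gives $\rho_n(r,L)\ge cL^2\log n/(\varepsilon^2n)$. □

## 4. Application to non-negative kernels

For $\mathcal K_+$ the remainder can be removed. The question is then how fast the ratio of the risks can tend to one.

**Theorem 4.1.** *For $G\ge1$ and $n\ge n_0$,*
$$c\,(\log n)^{1/2}n^{-1/10}\le\inf_{\hat p}\sup_{p\in\mathcal P_n}\frac{R_n(\hat p,p)}{R_n(\mathcal K_+,p)}-1\le C\,(\log n)^{7/2}n^{-1/10}.$$

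In this section $T=(\log n)^3$. The oracle risk can be about $n^{-4/5}$, so Theorem 2.2 alone yields only the exponent $1/15$. The improvement rests on the following observation. Mass that a non-negative kernel places away from the origin causes a bias at low frequencies, and removing this bias pays for describing that part of the kernel.

**Lemma 4.1.** *Let $K\in\mathcal K_+$, $p\in\mathcal P_n$, $0<\varrho\le T$ and $\kappa=\int_{|x|>\varrho}K$. Put $B_\alpha=\sum_{k=-1,0}(1-\lambda_k)^2|\theta_k|^2$. Then*
$$\operatorname{av}B_\alpha\ge c\kappa^2\varrho^4T^{-5},\qquad R_n(K,p)\ge cn^{-4/5}/T.$$

*Proof.* For $|\omega|\le1/T$ we have $|\varphi'(\omega)|\ge\cos1>1/2$. The mean of $1-\lambda$ over this interval is
$$\int K(x)\big(1-\operatorname{sinc}(x/T)\big)\,dx\ge c\kappa(\varrho/T)^2.$$
Since $\operatorname{av}B_\alpha=(2\pi)^{-1}\int_{|\omega|\le\pi/T}(1-\lambda)^2|\varphi'|^2$, Jensen's inequality gives the first bound.

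For the second, take $\varrho=Tn^{-1/5}$. Either $\kappa\ge1/2$, or the even part of $K$ has squared norm at least $1/(8\varrho)$. In both cases $\operatorname{av}D_\alpha(\lambda)\ge cn^{-4/5}/T$, and we conclude by (2.10). □

*Proof of Theorem 4.1, lower bound.* Use the prior with long weak blocks, with $b=1/2$ and $\varepsilon=c_1(\log n)^{1/2}n^{-1/10}$. Then $V\ge0$.

Replace $k_0$ by the density $k_+$ proportional to $\operatorname{sinc}^4(x/8)$. Its transform is a cubic spline that vanishes outside $[-1/2,1/2]$, lies in $[1/4,1]$ on $[-1/4,1/4]$, and satisfies $|1-\mathcal F[k_+](\omega)|\le C\omega^2$. The first two relations in (2.5) remain valid, so $K\in\mathcal K_+$ and (2.6) still holds.

The only change in (2.7) is an extra term $Cm^{-4}$, the squared bias on the spectrum of $p_0$. Here $m\asymp c_1^{-2}n^{1/5}$ and $\gamma\asymp m/n$, so this term is at most $\gamma/2$ when $c_1$ is small. Thus (2.9) holds. For every estimator, some $p\in\mathcal P_n$ therefore satisfies $R_n(\hat p,p)>(1+\varepsilon)R_n(\mathcal K_+,p)$. □

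*Proof of Theorem 4.1, upper bound.* Let $\delta$ be the smallest dyadic number above $C_0T^{1/2}(\log n)^2n^{-1/10}$, where $C_0$ is chosen at the end. Put
$$\varrho=\delta^2/(\log n)^4,\qquad H=\lfloor T/(8\pi\varrho)\rfloor,\qquad J=\lceil\log n\rceil.$$
Take $N$ divisible by $H$, and split $\mathcal N'=\mathcal N\setminus\{-1,0\}$ into *cells* of $H$ consecutive integers. All the filters constructed below equal $1$ at $k=-1,0$.

Fix $K\in\mathcal K_+$ and $\alpha$. Let $\kappa$ be as in Lemma 4.1, and write $D=D_\alpha(\lambda)$. We shall describe a filter $\mu$ by a string $j$ of length $O(\delta^{-2}\log^4n)=o(n^{3/10})$ such that
$$D_\alpha(\mu;\mathcal N')\le(1+C\delta)D_\alpha(\lambda;\mathcal N'),\qquad|j|\le C\delta nD+C(\kappa^2\delta^{-2}+1)(\log n)^4.\tag{4.1}$$
The first bit of $j$ records which of two cases occurs.

*Case 1: $\kappa\ge1/4$ or $nD\ge\delta^{-3}(\log n)^2$.* Lemma 2.3 with $L=1$ and $\eta=\delta$ uses $O(\delta^{-2}\log^2n)$ bits. Together with Lemma 2.4 this gives (4.1).

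*Case 2: $\kappa<1/4$ and $nD<\delta^{-3}(\log n)^2$.* Write $\lambda=\lambda^{\rm in}+\lambda^{\rm out}$, corresponding to the parts of $K$ inside and outside $[-\varrho,\varrho]$. Then $|\lambda^{\rm out}|\le\kappa$, and the $i$th derivative of $\lambda^{\rm in}(\omega)$ is bounded by $\varrho^i$.

On a cell starting at $k_0$, the sequence $\lambda^{\rm in}$ thus varies by at most $1/8$. By Taylor's formula it is within $8^{-J}$ of a polynomial in $(k-k_0)/H$ of degree less than $J$, with coefficients in $[-1,1]$.

Every polynomial $Q$ of degree less than $J$ satisfies, on a cell $A$,
$$\max_AQ^2\le32J^2H^{-1}\sum_AQ^2.\tag{4.2}$$
Indeed, by Markov's inequality for the derivative, $|Q|$ is at least half its maximum over the convex hull of $A$ on a subinterval of length $(H-1)/(4J^2)$. That subinterval contains at least $H/(8J^2)$ integers. Let $P$ be the orthogonal projection in $\ell_2(A)$ onto these polynomials. By (4.2), its operator norm for the maximum norm is at most $6J$.

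Call $A$ *heavy* if $nD_\alpha(\lambda;A)>\delta^{-1}(\log n)^2$, and *light* otherwise. Put $\tilde\lambda=\lambda$ on heavy cells and $\tilde\lambda=\lambda-P\lambda$ on light cells.

We first bound the risk of $\tilde\lambda$. Let $A$ be light and write $D_A=D_\alpha(\lambda;A)$. As $\sigma H\asymp1/(n\varrho)$,
$$\frac1H\sum_A\lambda_k^2\le\frac{D_A}{\sigma H}\le\frac{C\delta}{(\log n)^2}.\tag{4.3}$$
Hence $|\lambda_k|\le1/8$ for some $k\in A$, and so $\lambda\le1/8+1/8+2\kappa\le3/4$ throughout $A$. It follows that $\sum_A|\theta_k|^2\le16D_A$.

Let $t=\max_A|P\lambda|$. By (4.2) and (4.3), $t\le1$. Passing to $\tilde\lambda$ raises the bias term by at most $(4t+t^2)\sum_A|\theta_k|^2\le80tD_A$. It lowers the variance term by exactly $\sigma\sum_A(P\lambda)^2$. Using (4.2), maximizing over $t$ and then using (4.3), we get
$$D_\alpha(\tilde\lambda;A)-D_A\le80tD_A-\frac{\sigma Ht^2}{32J^2}\le\frac{CJ^2D_A^2}{\sigma H}\le C\delta D_A.\tag{4.4}$$

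We next describe $\tilde\lambda$. The sequence $\lambda^{\rm out}$ satisfies (2.11) with $L=\max(\kappa,\delta)$. After rounding the parameters to dyadic values, Lemma 2.3 describes it within $\delta/(14J)$ using $C(\kappa^2\delta^{-2}+1)(\log n)^4$ bits. On a light cell, $\tilde\lambda$ differs from $\lambda^{\rm out}-P\lambda^{\rm out}$ by at most $7J8^{-J}$. So these bits already determine $\tilde\lambda$ within $\delta$ on all light cells.

For each heavy cell, we also record its position and the Taylor coefficients of $\lambda^{\rm in}$, rounded to multiples of $1/n$. This determines $\tilde\lambda$ within $\delta$ there, at a cost of $C(\log n)^2$ bits per cell. The number of heavy cells is at most $\delta nD/(\log n)^2\le\delta^{-2}$. Lemma 2.4 and (4.4) now give (4.1).

*Conclusion.* In both cases $D_\alpha(\mu;\mathcal N)\le(1+C\delta)D-B_\alpha+2\sigma$. By Lemma 4.1, the average in Proposition 2.1 is at most
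$$(1+C\delta)\operatorname{av}D_\alpha(\lambda)+\frac{C(\log n)^4}n+\kappa^2\Big\{\frac{C(\log n)^4}{\delta^2n}-\frac{c\,\delta^8}{T^5(\log n)^{16}}\Big\}.$$
The constants $c,C$ do not depend on $C_0$, so the term in braces is negative for $C_0$ large. Also $(\log n)^4/n\le\delta R_n(K,p)$, again by Lemma 4.1. With (2.10) we obtain $R_n(\hat p,p)\le(1+C\delta)R_n(K,p)$. □

## 5. Conclusion

On the densities (2.1), a kernel oracle inequality of Rigollet's form extends to all kernels of bounded $L_1$-norm. In the range of Theorem 2.1, its factor $\varepsilon^{-2}$ then cannot be improved, and the exact cost for fixed $\varepsilon$ is $L^2\log n\log\log n/n$. For probability kernels, the optimal relative excess risk has exponent $1/10$.

We have not determined the exact logarithmic factors in Theorems 3.1 and 4.1. The lower bounds concern $\mathcal K_L$ and $\mathcal K_+$, and make no claim about the optimal remainder for $\mathcal K_0$. Our estimators aggregate superpolynomially many filters and serve only to show what is attainable.

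## 6. Proofs of the auxiliary results

*Proof of Lemma 2.1.* We use the second moment method, as in Ingster and Suslina (2003). The functions $p_0,g_1,\dots,g_d$ lie in fixed orthogonal subspaces. It therefore suffices to show that estimating one $g_i$ has Bayes risk at least $\mathcal E(1-\sqrt{\chi/M})$ when the other blocks are revealed.

Put $q=p-g_i\ge p_0/2$. Let $\Lambda_l$ be the likelihood ratio of the sample with respect to $q^{\otimes n}$, given $l_i=l$ and averaged over the signs. For independent sign vectors $s,s'$,
$$\mathbb E_q\Lambda_l^2=\mathbb E(1+s^\top\Gamma s'/n)^n\le\mathbb E\exp(s^\top\Gamma s'),$$
where
$$\Gamma_{jj'}=z\int\frac{p_0^2(x)}{q(x)}\cos((hl+j)x)\cos((hl+j')x)\,dx.$$
The cosines are orthogonal in $L_2(p_0)$ with squared norm $1/2$. Hence the eigenvalues of $\Gamma$ lie in $[0,z]$, and $\mathbb E_q\Lambda_l^2\le e^{mz}$.

If $z\le1/2$, the inequality $\cosh x\le e^{x^2/2}$ lets us replace first $s'$ and then $s$ by standard Gaussian vectors. This gives $\mathbb E_q\Lambda_l^2\le\det(\mathrm{Id}-\Gamma^2)^{-1/2}\le e^{mz^2}$.

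Let $\pi_l$ be the posterior probability of $l_i=l$. Different positions give orthogonal functions, so the posterior mean of $g_i$ has squared norm at most $\mathcal E\sum_l\pi_l^2\le\mathcal E\max_l\pi_l$. Finally,
$$\mathbb E\max_l\pi_l=\frac1M\mathbb E_q\max_l\Lambda_l\le\frac1M\Big(\sum_l\mathbb E_q\Lambda_l^2\Big)^{1/2}\le\sqrt{\chi/M}.$$
The Bayes risk equals $\mathcal E$ minus the expected squared norm of the posterior mean. □

*Proof of Lemma 2.2.* Let $E=\{\pi/4\le|x|\le3\pi/4\}$, and let $\Phi$ be $\Pi$ or one of the functions $\Pi\cos(l_i\,\cdot)$. Then $\Phi(x)=2\cdot\mathbf 1_E(x)\prod_j\phi_j(l_jx)$, where the $\phi_j$ are trigonometric polynomials of degree at most two with bounded coefficients. The number $\bar\Phi=\prod_j\langle\phi_j\rangle$ equals $1$ in the first case and $a/2$ in the second.

We have $|\mathbb Ee^{il_jx}|\le\pi/(M\operatorname{dist}(x,2\pi\mathbb Z))$. By independence, uniformly in $x\in E$,
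$$\mathbb E\Phi(x)=2\bar\Phi+O(d/M),\qquad\mathbb E\Phi(x)^2\le4(1+a^2/2+C/M)^d\le Ce^w.$$

Call $(x,y)\in E^2$ exceptional if $\operatorname{dist}(sx+ty,2\pi\mathbb Z)<M^{-1/2}$ for some non-zero $(s,t)\in\{-2,\dots,2\}^2$. Such pairs have measure $O(M^{-1/2})$, and on them $|\mathbb E\Phi(x)\Phi(y)|\le Ce^w$. For all other pairs in $E^2$, independence gives $\mathbb E\Phi(x)\Phi(y)=4\bar\Phi^2+O(d/\sqrt M)$. Integrating,
$$\mathbb E(\langle\Phi\rangle-\bar\Phi)^2\le C(d+e^w)/\sqrt M.$$
Since $a^{-2}\le d$, Chebyshev's inequality shows that all $d+1$ deviations are at most $a/4$, except with probability $Cd^2(d+e^w)/\sqrt M\le1/4$. By Markov's inequality, $\langle\Pi^2\rangle\le Ce^w$ except with probability $1/4$. □

*Proof of Lemma 2.3.* Multiply $\lambda_k$ by $(1-|k|/N')_+$, where $N'=2(N+1)L/\eta$. This convolves $F$ with a Fejér kernel. It changes $\lambda$ by at most $\eta/2$ on $\mathcal N$, increases neither $\langle|F|\rangle$ nor $S$, and ensures $S\le2N'L^2$. As $\log N'\le C\log n$, it suffices to approximate the new sequence within $\eta/2$ using $C(L/\eta)^2\log n\log(2+S/L^2)$ bits.

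Put
$$f(x)=\frac{\operatorname{Re}F(x)-\operatorname{Im}F(x)}{\sqrt2L}=\frac1{\sqrt2L}\sum_k\lambda_k(\cos kx+\sin kx).$$
Then $\langle|f|\rangle\le1$ and $\langle f^2\rangle=S/(2L^2)$. On the product of the circle with $\{-1,1\}$, equipped with the uniform probability, define
$$q(x,s)=2(sf(x))_++1-\langle|f|\rangle,\qquad\psi_k(x,s)=s(\cos kx+\sin kx)/\sqrt2.$$
Then $q$ is a probability density, $|\psi_k|\le1$ and $\lambda_k=2L\langle q\psi_k\rangle$. Moreover,
$$\langle q\log q\rangle\le\log\langle q^2\rangle\le\log(2+2S/L^2).$$

We follow the entropy decrement argument of Lee (2017). Put $t=\eta/(4L)$ and $q_0=1$. As long as some $\psi\in\{\pm\psi_k:k\in\mathcal N\}$ satisfies $\langle(q-q_i)\psi\rangle>t$, set $q_{i+1}=q_ie^{t\psi}/\langle q_ie^{t\psi}\rangle$. By Hoeffding's lemma, this step decreases the non-negative quantity $\langle q\log(q/q_i)\rangle$ by
$$t\langle q\psi\rangle-\log\langle q_ie^{t\psi}\rangle\ge t\langle(q-q_i)\psi\rangle-t^2/2\ge t^2/2.$$
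The process therefore stops after at most $2t^{-2}\log(2+2S/L^2)$ steps. At that point $\lambda'_k=2L\langle q_i\psi_k\rangle$ is within $\eta/2$ of $\lambda_k$ on $\mathcal N$. It is determined by $L$, $\eta$ and the chosen functions $\psi$, each of which takes $O(\log n)$ bits. □

*Proof of Proposition 2.1.* We adapt $Q$-aggregation of affine estimators (Dai *et al.* 2014; Bellec 2018) to the density model.

We use the inequality of Giné *et al.* (2000) in the following form; see also Lerasle *et al.* (2016, Proposition 2.2). Let $g$ be a symmetric degenerate kernel with $|g|\le A_1$ and $\sup_x\mathbb Eg(x,X)^2\le A_2$, whose operator norm on $L_2$ of the law of $X$ is at most $A_3$. Then, with probability at least $1-Ce^{-t}$,
$$\sum_{i\ne i'}g(X_i,X_{i'})\le C\big(n\sqrt{A_2t}+nA_3t+\sqrt{nA_2}\,t^{3/2}+A_1t^2\big).\tag{6.1}$$

*Step 1: the aggregate.* Suppose first that the sample has density $p'$, and fix $\alpha$. Put $y_k=n^{-1}\sum_i\overline{e_k(X_i)}$. For a real sequence $\mu$ on $\mathcal N$, define
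$$f_\mu=\sum_k\mu_ky_ke_k,\qquad U(\mu)=\frac1{n(n-1)}\sum_{i\ne i'}\frac1{2T}\sum_k\mu_k\cos\big(\omega_k(X_i-X_{i'})\big).$$
Let $x_j=2+2|j|$, so that $\sum_je^{-x_j}\le1$. For a probability vector $\pi$ on the strings, put $\mu^\pi=\sum_j\pi_j\mu^j$. Let $\hat\pi$ minimize
$$\|f_{\mu^\pi}\|^2-2U(\mu^\pi)+\frac12\sum_j\pi_j\|f_{\mu^j}-f_{\mu^\pi}\|^2+\frac{C_3}n\sum_j\pi_jx_j,$$
where $C_3$ is fixed in Step 2, and set $\hat f_\alpha=f_{\mu^{\hat\pi}}$.

The criterion equals $\frac12\|f_{\mu^\pi}\|^2$ plus a linear function of $\pi$. Hence $\hat f_\alpha$ is unique, and it is continuous in $\alpha$ and the data. Also, the value of the criterion at any vertex $j_0$ exceeds the minimum by at least $\frac12\|f_{\mu^{j_0}}-\hat f_\alpha\|^2$. Combining this with the identity
$$\sum_j\hat\pi_j\|f_{\mu^j}-\hat f_\alpha\|^2+\|\hat f_\alpha-f_{\mu^{j_0}}\|^2=\sum_j\hat\pi_j\|f_{\mu^j}-f_{\mu^{j_0}}\|^2,$$
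we obtain
$$\|\hat f_\alpha-p'\|^2\le\|f_{\mu^{j_0}}-p'\|^2+\frac{C_3x_{j_0}}n+\max_j\Big\{Z(\mu^j-\mu^{j_0})-\frac{C_3x_j}n\Big\},\tag{6.2}$$
where
$$Z(\Delta)=2U(\Delta)-2\operatorname{Re}\sum_k\Delta_ky_k\bar\theta_k-\tfrac12\|f_\Delta\|^2.$$

*Step 2: deviations of $Z$.* For a difference $\Delta$ of two filters, put
$$B=\sum_k\Delta_k^2|\theta_k|^2,\qquad v=\frac1{2T}\sum_k\Delta_k^2,\qquad s=\frac{\#\{k:\Delta_k\ne0\}}{2T}.$$
Non-zero entries of $\Delta$ have modulus at least $\delta_0$, so $s\le n^{2/7}v$.

The Hoeffding decomposition reads $U(\mu)=\sum_k\mu_k|\theta_k|^2+2U_1(\mu)+U_2(\mu)$, where $U_1(\mu)=\operatorname{Re}\sum_k\mu_k\bar\theta_k(y_k-\theta_k)$ and $U_2$ is degenerate. Since $\|f_\Delta\|^2=(1-1/n)U(\Delta^2)+v/n$, we have
$$Z(\Delta)\le U_1(\Delta')+U_2(\Delta'')-\frac B4-\frac v{2n},$$
with non-random sequences satisfying $|\Delta'_k|,|\Delta''_k|\le3|\Delta_k|$.

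The term $U_1(\Delta')$ is the centred empirical mean of $\operatorname{Re}\sum_k\Delta'_k\theta_ke_k$. This function has second moment at most $9GB$ and is bounded by $3\sqrt{sB}$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
$$U_1(\Delta')\le\frac B4+C\Big(\frac tn+\frac{st^2}{n^2}\Big).$$
For $U_2(\Delta'')$, orthonormality of the $e_k$ and the bound $p'\le G$ allow $A_1=Cs$, $A_2=Cv$ and $A_3=C$ in (6.1). With probability at least $1-Ce^{-t}$,
$$U_2(\Delta'')\le\frac v{4n}+C\Big(\frac tn+\frac{t^3}{n^2}+\frac{st^2}{n^2}\Big).$$

For $t\le n^{1/3}$ we have $t^3/n^2\le t/n$ and $st^2/n^2\le n^{-1/21}v/n$. Hence there is a constant $C_3=C_3(G)$ such that
$$\mathbb P\{Z(\Delta)>C_3t/n\}\le Ce^{-t},\qquad0<t\le n^{1/3}.$$
By a union bound, the maximum in (6.2) exceeds $C_3t/n$ with probability at most $Ce^{-t}$ for $0\le t\le n^{3/10}$. In addition, $Z(\Delta)\le4s\le Cn^3$ always. The expectation of the maximum is therefore at most $C/n$. As $\operatorname{Var}y_k\le\sigma$, we conclude that
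$$\mathbb E_{p'}\|\hat f_\alpha-p'\|^2\le\min_j\Big\{D_\alpha(\mu^j;\mathcal N)+\frac{C|j|}n\Big\}+\sum_{k\notin\mathcal N}|\theta_k|^2+\frac Cn.\tag{6.3}$$

*Step 3: the estimator.* Put $\hat p=\operatorname{Re}\operatorname{av}\hat f_\alpha$ if all observations lie in $I$, and $\hat p=0$ otherwise. The second event has probability at most $1/n$. Conditionally on the first, the observations are independent with density $p'$. By convexity and the bound $\|p-p'\|\le C/n$,
$$R_n(\hat p,p)\le(1+\delta)\operatorname{av}\mathbb E_{p'}\|\hat f_\alpha-p'\|^2+C/n.$$
Finally, $\operatorname{av}\sum_{k\notin\mathcal N}|\theta_k|^2\le\int_{|\omega|>n^3}|\varphi'|^2\le C/n$ by (2.1). Averaging (6.3) over $\alpha$ completes the proof. □
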